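# The ε-Entropy of Geometric Level Set Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the Gaussian formula of Varshney and Willsky (2010) for the ε-entropy of level set classifiers with bounded surface area, read as a count of the grid labelings from which they derive it. The proof rests on one trigonometric identity and treats all dimensions at once. Read literally, as a statement about covering signed distance functions in the uniform metric, the formula is shown to be false. The true entropy is found to within two bits in one dimension, and to within a dimension-dependent factor in higher dimensions. The consistency theorem deduced from the formula is also disproved, and a corrected version is established.

**Keywords:** level set methods, signed distance functions, ε-entropy, central limit theorem, consistency

## 1. Introduction

A geometric level set classifier represents its decision boundary by a signed distance function and controls complexity through the surface area of that boundary. Varshney and Willsky (2010) introduced these classifiers. Their main theorem (their Theorem 3) approximates the ε-entropy of the class by an expression involving the Gaussian distribution function. The aim of this paper is to prove that formula as simply as possible where it is true, and to correct it where it is not.

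The original argument has two steps. The first identifies the covering number with the number of binary labelings of a grid that have a small boundary. The second approximates that number. We prove the conclusion of the second step in every dimension, with the central limit accuracy intended in the original. The first step is incorrect, and **the theorem as printed is false, so it cannot be proved at its literal strength**. We give counterexamples and prove replacements.

The second step needs a new proof as well. Varshney and Willsky enumerate compositions in one dimension, apply the de Moivre–Laplace theorem, and then substitute the cell and face counts of a higher-dimensional grid. The substitution treats label changes across different faces as independent. They are dependent, because the label changes an even number of times around any cycle of cells.

The required limit law is known in other settings. It goes back to the moment calculations for join counts on lattices by Moran (1947) and Krishna Iyer (1950). Bhattacharya et al. (2017, Theorem 1.3) characterize the graphs for which it holds by comparing moments of all orders and counting multigraphs; Athreya et al. (2026) give recent moment criteria. The law also follows from the martingale theory of quadratic forms (de Jong, 1987) or from Stein's method (Baldi and Rinott, 1989; Chatterjee, 2008).

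Our proof uses no moment calculation, martingale, Stein equation, or earlier central limit theorem. It adds the faces of the grid one at a time and follows the characteristic function. Changing one summand at a time is the idea of Lindeberg (1922), and the expansion of the exponential that we use is familiar from the Ising model. We have not found the resulting argument in the literature, but claim no novelty for the limit law.

The corrections also use familiar ideas. Kolmogorov and Tihomirov (1961) show that bounded Lipschitz classes in dimension $D$ have entropy of order $\varepsilon^{-D}$. The relation between distance functions and the Hausdorff distance is classical; see Kraft (2018). Béthune et al. (2022) observe that minimizing a fixed loss over 1-Lipschitz functions need not minimize the classification error, and that the scale of the loss governs this effect. Our corrected consistency theorem is a standard margin argument in the manner of Koltchinskii and Panchenko (2002).

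Section 2 fixes notation and states the formula. Section 3 proves it on the grid, finds the entropy of signed distance functions, and examines consistency. Section 4 concludes.

## 2. Level Set Classifiers and Grid Labelings

Let $\Omega=[0,1]^D$ be partitioned into nonempty relatively open sets $\Omega_+$, $\Omega_-$ and their common relative boundary $C$. The associated *signed distance function* is $\varphi(x)=\pm d(x,C)$ on $\Omega_\pm$ and zero on $C$. It is 1-Lipschitz. Its *surface area* is the $(D-1)$-dimensional Hausdorff measure of $C$, which for $D=1$ is the number of zeros. We write $\mathcal F$ for the set of signed distance functions and $\mathcal F_s$ for those with surface area less than $s$. (The original also admits two degenerate functions with empty $C$, which add at most two to any covering number.)

The *covering number* $N_\varepsilon$ of a class is the least number of closed balls of radius $\varepsilon$ in the uniform metric, with arbitrary centers, that cover it. The *ε-entropy* is $H_\varepsilon=\log_2N_\varepsilon$. Throughout, $0<\varepsilon<1$.

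Put $\nu=\lceil\varepsilon^{-1}\rceil$ and divide $\Omega$ into $V=\nu^D$ equal cubic cells. There are $K=D(\nu-1)\nu^{D-1}$ interior faces, and $uv$ denotes the face between adjacent cells $u$ and $v$. With $\Phi$ the standard Gaussian distribution function, the formula of Varshney and Willsky is

$$
H_\varepsilon(\mathcal F_s)\approx V+\log_2\Phi(z_s),\qquad z_s=\frac{2s-K-1}{\sqrt K}. \tag{1}
$$

Their derivation works with *labelings*, which give each cell $v$ a sign $\sigma_v\in\{-1,+1\}$. They measure the surface area of a labeling by the number $Z$ of faces $uv$ with $\sigma_u\ne\sigma_v$. Let $M(s)$ be the number of labelings with $Z<s$. Distinct labelings are at uniform distance 2, so $\log_2M(s)$ is the ε-entropy of this class of grid classifiers.

## 3. Entropy and Consistency Analysis

We first prove (1) with $\log_2M(s)$ on the left. That proof occupies Section 3.1 and uses nothing from the later subsections. We then show how $N_\varepsilon(\mathcal F_s)$ differs from $M(s)$, and finally turn to consistency.

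### 3.1 ε-Entropy on the Grid

The only result we quote here is Lévy's continuity theorem, in the following standard form. If $E[e^{i\theta W_n}]\to e^{-\theta^2/2}$ for every real $\theta$, then $\Pr[W_n<x]\to\Phi(x)$. The convergence is uniform in $x$ because $\Phi$ is continuous.

**Theorem 1** *Fix $D\ge1$. As $\varepsilon\to0$,*

$$
\sup_{s}\,\bigl|2^{-V}M(s)-\Phi(z_s)\bigr|\to0 .
$$

*In particular, for every fixed $B$, uniformly over all $s$ with $z_s\ge-B$,*

$$
\log_2M(s)=V+\log_2\Phi(z_s)+o(1).
$$

**Proof** Let the labels be independent fair signs. For a set $G$ of interior faces, put

$$
S_G=\sum_{uv\in G}\sigma_u\sigma_v,\qquad f_G(t)=E[e^{itS_G}].
$$

If $uv\notin G$, then $S_G=a\sigma_u+b\sigma_v+c$, where $a,b,c$ depend only on the other labels and $|a|,|b|\le2D$. Expand $e^{it\sigma_u\sigma_v}=\cos t+i\sigma_u\sigma_v\sin t$ and average over $\sigma_u$ and $\sigma_v$ first. The average of $\sigma_ue^{ita\sigma_u}$ is $i\sin(ta)$, and likewise for $v$, so

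$$
f_{G\cup\{uv\}}(t)-f_G(t)\cos t=-i\,E\bigl[\sin(t)\sin(ta)\sin(tb)\,e^{itc}\bigr]. \tag{2}
$$

The right side has modulus at most $4D^2|t|^3$. Start from $f_\emptyset=1$ and add all $K$ faces in any order. The full sum is $K-2Z$, and $|\cos t|\le1$, so

$$
\bigl|E[e^{it(K-2Z)}]-\cos^Kt\bigr|\le4D^2K|t|^3 .
$$

Take $t=-\theta/\sqrt K$. The bound tends to zero and $\cos^Kt\to e^{-\theta^2/2}$. By the continuity theorem, uniformly in $s$,

$$
2^{-V}M(s)=\Pr\left[\frac{2Z-K}{\sqrt K}<z_s+\frac1{\sqrt K}\right]=\Phi(z_s)+o(1).
$$

Taking logarithms where $\Phi(z_s)\ge\Phi(-B)$ gives the second statement. ■

For $D=1$, this is the accuracy that the de Moivre–Laplace theorem supplies in the original. The logarithmic form cannot extend to the whole lower tail. If $s>0$ is fixed, then $z_s^2\sim DV$, and $\Phi(z)\le e^{-z^2/2}$ for $z\le0$. Hence for $D\ge2$,

$$
V+\log_2\Phi(z_s)\le\Bigl(1-\frac{D}{2\ln2}+o(1)\Bigr)V\to-\infty, \tag{3}
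$$

whereas $M(s)\ge2$.

### 3.2 ε-Entropy of Signed Distance Functions

We begin with $D=1$, where Theorem 1 of Varshney and Willsky asserts that

$$
N_\varepsilon(\mathcal F_s)=M(s)=2\sum_{k=1}^s\binom{\nu-1}{k-1}.
$$

The class $\mathcal F_2$ consists of the functions $\pm(x-p)$ with $0<p<1$. For $\varepsilon=1/12$ it is covered by 12 balls, while $M(2)=24$.

The correct count uses half as many cells and three symbols, the third recording a pair of nearby zeros. Let $T(m,s)$ be the number of words $w\in\{0,1,2\}^m$ with $0<\sum_jw_j<s$.

**Theorem 2** *Let $D=1$, $s\ge2$, $\varepsilon<1/2$, and $m=\lceil1/(2\varepsilon)\rceil$. Then*

$$
2T(m-1,s)\le N_\varepsilon(\mathcal F_s)\le2T(m,s).
$$

**Proof** For a nonempty list $p=(p_1,\dots,p_k)$ of points of $(0,1)$, with repetitions allowed, put

$$
\varphi_p(x)=(-1)^{\#\{j:\,p_j<x\}}\min_j|x-p_j|.
$$

The class $\mathcal F_s$ consists of the functions $\pm\varphi_p$ with $k<s$ and no repetitions. For lists of equal length,

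$$
\|\varphi_p-\varphi_q\|_\infty\le\max_j|p_j-q_j|. \tag{4}
$$

This is clear at points $x$ where the two sign factors agree. Where they differ, $x$ lies between some $p_j$ and $q_j$, and then $|\varphi_p(x)|+|\varphi_q(x)|\le|p_j-q_j|$.

For each word $w$ counted by $T(m,s)$, form the list $p$ containing $w_j$ copies of the midpoint $(2j-1)/(2m)$, for $j=1,\dots,m$. Let $\mathcal G_m$ be the resulting family of functions $\pm\varphi_p$. By (4), rounding the zeros of a member of $\mathcal F_s$ to the nearest midpoints changes it by at most $1/(2m)\le\varepsilon$. Deleting two copies of a point that occurs at least three times does not change the function. Thus the balls centered on $\mathcal G_m$ cover $\mathcal F_s$, which proves the upper bound.

Different choices of sign and word give functions at distance at least $1/m$. If the zero sets differ, evaluate at a midpoint belonging to only one. If they agree, the functions have opposite signs at some point $j/m$, $0\le j\le m$, since the signs at these points determine the overall sign and the parity of each letter. Both functions have modulus at least $1/(2m)$ there.

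Finally, (4) places $\mathcal G_{m-1}$ in the closure of $\mathcal F_s$, so a finite cover of $\mathcal F_s$ by closed balls also covers $\mathcal G_{m-1}$. Since $1/(m-1)>2\varepsilon$, each ball contains at most one of its $2T(m-1,s)$ members. ■

Splitting off the last letter gives $T(m,s)\le3T(m-1,s)+T(1,s)\le4T(m-1,s)$, so Theorem 2 determines the entropy to within two bits. It also gives $H_\varepsilon(\mathcal F_s)\le1+m\log_23$, which is about $0.79\,\nu$. At $s=\lceil\nu/2\rceil$, the right side of (1) is at least $\nu-1$. The literal statement therefore fails even at the center of the Gaussian range.

In higher dimensions, a small sphere has almost no surface area but can change the distance function far away. As a result, the constraint does not affect the order of the entropy.

**Theorem 3** *For every $D\ge1$,*

$$
H_\varepsilon(\mathcal F)\le\bigl\lceil\sqrt D/\varepsilon\bigr\rceil^D\log_23 .
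$$

*If $D\ge2$ and $\omega_D$ is the volume of the Euclidean unit ball, then for every $s>0$,*

$$
H_\varepsilon(\mathcal F_s)\ge\frac1{\omega_D(2\varepsilon)^D}-1 .
$$

**Proof** Divide $\Omega$ into $\lceil\sqrt D/\varepsilon\rceil^D$ closed cubes of diameter at most $\varepsilon$. Given $\varphi\in\mathcal F$, mark a cube $0$ if $\varphi$ has a zero in it, and otherwise mark it with the sign of $\varphi$.

Suppose two functions have the same marks. Every zero of either is within $\varepsilon$ of a zero of the other, so they differ by at most $\varepsilon$ on cubes marked $\pm$. On cubes marked $0$, both have modulus at most $\varepsilon$. The functions with given marks thus form a set of diameter at most $2\varepsilon$. This set lies within $\varepsilon$ of the average of its pointwise supremum and infimum. Counting the markings proves the upper bound.

For the lower bound, take a maximal subset $P$ of $(0,1)^D$ whose points are more than $2\varepsilon$ apart. The closed balls of radius $2\varepsilon$ about $P$ cover the open cube, so $|P|\,\omega_D(2\varepsilon)^D\ge1$. Choose $r>0$ so small that the closed balls of radius $r$ about $P$ are disjoint, lie in the open cube, and have total surface area less than $s$. This is possible because $D\ge2$.

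For nonempty $A\subseteq P$, the function $d(\cdot,A)-r$ is the signed distance function of the balls about $A$, so it belongs to $\mathcal F_s$. The functions for two different subsets differ by more than $2\varepsilon$ at any point belonging to just one subset. Hence $N_\varepsilon(\mathcal F_s)\ge2^{|P|}-1\ge2^{|P|-1}$. ■

For $D\ge2$ the entropy therefore has order $\varepsilon^{-D}$ as $\varepsilon\to0$, uniformly in $s>0$. By (3), the right side of (1) is eventually negative for each fixed $s$.

### 3.3 Consistency

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(X,Y)$ in $\Omega\times\{-1,+1\}$. Write $R(\varphi)=\Pr[Y\varphi(X)\le0]$ and let $R^*$ be the Bayes error. For a loss $L$, the *sieve estimate* $\varphi^{(n)}$ minimizes $n^{-1}\sum_jL(y_j\varphi(x_j))$ over $\mathcal F_{s(n)}$, and $\tilde\varphi$ minimizes $E[L(Y\varphi(X))]$ over $\mathcal F$.

When $D=1$, $L$ is Fisher-consistent, and $\tilde\varphi\in\mathcal F_{s(n)}$, Theorem 4 of Varshney and Willsky asserts that $R(\varphi^{(n)})-R^*=O_P(n^{-1/3})$. The only entropy estimate used in their proof is $H_\varepsilon=O(\varepsilon^{-D})$, which Theorem 3 supplies. However, Fisher consistency concerns the minimizer over all measurable functions, and $\tilde\varphi$ need not have the same sign. The assertion fails for both the logistic and the exponential loss.

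**Theorem 4** *Let $L$ be differentiable, strictly convex and strictly decreasing, and let $s(n)\ge2$. There is a threshold $\theta\in(1/2,1)$ with the following property. If $X$ is uniform on $[0,1]$ and $Y=+1$ exactly when $X\le\theta$, then $R^*=0$ and $\tilde\varphi\in\mathcal F_2$, but $R(\varphi^{(n)})$ converges almost surely to a positive constant.*

**Proof** If $\varphi$ is 1-Lipschitz and $t=\theta+\varphi(\theta)$, then $Y\varphi(X)\le Y(t-X)$. Replacing $\varphi(x)$ by $t-x$ therefore strictly lowers the loss wherever the two differ. The expected loss $g(t)$ of the function $t-x$ is strictly convex in $t$, with

$$
g'(t)=L(t)-L(t-\theta)-L(1-t)+L(\theta-t).
$$

For $\theta>1/2$ we have $g'(\theta)=L(\theta)-L(1-\theta)<0$. At $\theta=1/2$, strict convexity gives

$$
g'(1)=[L(1)-L(1/2)]-[L(0)-L(-1/2)]>0.
$$

Fix $\theta>1/2$ close enough to $1/2$ that $g'(1)$ remains positive. Then $g$ has its minimum at some $t^*\in(\theta,1)$, and $\tilde\varphi(x)=t^*-x$.

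The empirical loss $g_n(t)$ is also strictly convex. For each $\delta>0$, the strong law of large numbers gives $g_n(t^*\pm\delta)>g_n(t^*)$ for all large $n$. So, almost surely, $g_n$ eventually has a unique minimizer $t_n$, and $t_n\to t^*$. For large $n$, the function $t_n-x$ lies in $\mathcal F_2$ and is a sieve estimate, and every sieve estimate agrees with it on the sample. The sample becomes dense, so $\varphi^{(n)}\to\tilde\varphi$ uniformly. Hence $R(\varphi^{(n)})\to t^*-\theta>0$. ■

Consistency can be recovered by changing the estimator, so that it uses a bounded loss whose margin shrinks with $n$.

**Theorem 5** *Let $D\ge1$ and suppose $X$ has a density. Let $s(n)\to\infty$, $\gamma_n\downarrow0$ and $n\gamma_n^D\to\infty$. Suppose $\varphi^{(n)}$ minimizes the empirical loss over $\mathcal F_{s(n)}$ to within $1/n$, for*

$$
L_n(z)=\min\{1,\max\{0,1-z/\gamma_n\}\}.
$$

*Then $R(\varphi^{(n)})\to R^*$ in probability.*

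**Proof** Fix $\eta>0$. Approximate the Bayes decision region, to within probability $\eta$, by a nonempty proper union of cubes from a fine grid. The corresponding signed distance function $\psi$ has finite surface area, and its zero set has probability zero. Thus $R(\psi)\le R^*+\eta$, and $\psi\in\mathcal F_{s(n)}$ for large $n$.

By Theorem 3, $\mathcal F$ is covered by $e^{o(n)}$ balls of radius $\eta\gamma_n$. Hoeffding's (1963) inequality states that an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\eta$ with probability at most $2e^{-2n\eta^2}$. Apply it to the loss of each center, and note that $L_n$ is $\gamma_n^{-1}$-Lipschitz. With probability tending to one, the empirical and expected losses then differ by at most $3\eta$ throughout $\mathcal F$. Since $L_n(z)\ge\mathbf 1\{z\le0\}$, on this event

$$
R(\varphi^{(n)})\le E[L_n(Y\psi(X))]+6\eta+1/n .
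$$

By dominated convergence, the right side tends to $R(\psi)+6\eta\le R^*+7\eta$. As $\eta$ is arbitrary, the result follows. ■

## 4. Conclusion

The Gaussian entropy formula holds for grid classifiers in every dimension, and identity (2) is the reason. Each new face multiplies the characteristic function by $\cos t$, as an independent sign would, up to an error of third order.

The formula does not give the uniform entropy of signed distance functions. That entropy is governed by a ternary count in one dimension, and has order $\varepsilon^{-D}$ for every positive area bound in higher dimensions. This order of growth suffices for consistency when the loss is bounded and its margin shrinks as in Theorem 5. We have not determined the sharp leading constant for $D\ge2$.
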